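\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}

\title{The exact regret of empirical Bayes smoothing\\ in linear state-space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The means of $Y_t\sim N(\mu_t,1)$, $t=1,\dots,n$, follow a stable and invertible
linear process with bounded i.i.d.\ innovations. Both the dynamics and the
innovation law are unknown. The Kalman smoother is then only the best linear
estimator, and we take as the benchmark the optimal non-linear smoother of the
true model. We prove that the minimax excess of the total squared error over this
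benchmark is $(\frac12+o(1))(\log n/\log\log n)^2$. The constant does not depend
on the dynamics, or on whether they are known. It is attained by an empirical
Bayes correction of a pilot smoother. The main step is a dimension-free
monotonicity property of the determinant of the Fisher information as a function
of the noise level. The regret of the sequential problem is larger by a factor of
order at least $\log\log n$.
\end{abstract}

\section{Introduction and Preliminaries}

Let $Y_t=\mu_t+\eps_t$, $t=1,\dots,n$, where the $\eps_t$ are i.i.d.\ $N(0,1)$. The
vector $\mu$ is to be estimated under the loss $\|\hat\mu-\mu\|^2$. The states are
independent of the noise and satisfy
\begin{equation}\label{model}
\mu_t=\sum_{j\ge0}h_jU_{t-j},\qquad U_i\ \text{i.i.d.\ with law } G .
\end{equation}
Stationary ARMA processes are the main example. The parameter $\theta=(h,G)$ is
unknown, and both of its components are infinite dimensional.

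If $G$ is normal, the Kalman smoother is optimal. For other processes, Greenshtein,
Mansura and Ritov (2014) proposed to predict $\mu_t$ linearly from the other
observations, and to add a non-parametric empirical Bayes function of the
prediction residual. Their estimator comes within $o(n)$ of the best estimator of
that form, under very weak conditions on the states. It remains to ask whether all
of the possible improvement can be obtained, and at what price.

No improvement can go beyond the Bayes smoother
$\mu^B=E_\theta(\mu\mid Y_1,\dots,Y_n)$. We therefore study the regret
\[
\Reg(\hat\mu,\theta)=E_\theta\|\hat\mu-\mu\|^2-E_\theta\|\mu^B-\mu\|^2
=E_\theta\|\hat\mu-\mu^B\|^2 ,
\]
which is a sum over all $n$ time points. Our main result, Theorem \ref{th:1}, is
that under the assumptions of Section \ref{sec:ass},
\begin{equation}\label{main}
\inf_{\hat\mu}\ \sup_{\theta}\ \Reg(\hat\mu,\theta)
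=\Bigl(\frac12+o(1)\Bigr)\Bigl(\frac{\log n}{\log\log n}\Bigr)^2 .
\end{equation}
The same formula holds if $h$ is fixed and known. This includes $\mu_t=U_t$, the
problem of Robbins (1956). Thus, to first order, neither the dependence nor the need
to learn it adds anything to the regret. Roughly, $K=\log n/\log\log n$ moments of
$G$ can be learned, estimating the $k$th costs $k$, and the costs add up to $K^2/2$.

Greenshtein et al.\ also discuss which of the retrospective and the sequential
problems is the harder one. In terms of regret in the model \eqref{model}, it is
the sequential one. The retrospective problem is treated in Section
\ref{sec:retro}, and the sequential problem in Section \ref{sec:seq}. The upper
bound in \eqref{main} is proved in the Appendix.

\subsection{Empirical Bayes with dependent means}

For i.i.d.\ bounded means, Jiang and Zhang (2009) obtained a regret of
$O(\log^5n)$. Polyanskiy and Wu (2021) proved a lower bound of order
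$(\log n/\log\log n)^2$. Chen and Wu (2026) matched this order, using polynomial
approximation to compare the regret with the Hellinger distance between normal
mixtures.

Less is known when the means are dependent. Kitagawa (1987) showed how to compute
$\mu^B$ in a given non-Gaussian state-space model. The universal denoiser of
Sivaramakrishnan and Weissman (2008) has regret $o(n)$ for every bounded stationary
process. Gang, Mukherjee and Sun (2020) study shrinkage under a two-state hidden
Markov chain. Han and Zhang (2026) allow correlated noise, and compare with the
coordinate-wise Bayes rule. We know of no published result giving even the order
of the regret in \eqref{model} with dependent states.

The difficulty is that $\mu^B-Y$ is the gradient of a log-density in many
dimensions. One may localize to windows of polylogarithmic length, but any loss of
a power of the window length would destroy \eqref{main}. We avoid such losses by
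writing the variance of our estimator as the derivative, with respect to the noise
variance, of the log-determinant of a Fisher information matrix. This derivative is
almost monotone, so crude bounds on the determinant suffice to bound it sharply.

Several tools are borrowed. The monotonicity is a determinant version of that of
the parabolic frequency (Poon, 1996). For a single function and a log-concave
density, the corresponding computation is in Klartag and Putterman (2023). Here
log-concavity is replaced by decay of correlations in one dimension, a classical
phenomenon (Ruelle, 1968), which we derive using duplicated variables as in Ginibre
(1970). The estimator is of the one-step type, see Bickel et al.\ (1993). The use
of Hermite polynomials to estimate and compare moments follows Wu and Yang (2020).

\subsection{Assumptions}\label{sec:ass}

Fix $\rho>1$, $M\ge1$ and $A>0$. Write $L=\log n$ and $\ell=\log\log n$.

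\begin{assumption}\label{a1}
The function $h(z)=\sum_jh_jz^j$ is analytic in $|z|<\rho$, where it satisfies
$M^{-1}\le|h(z)|\le M$. Also, $h(0)=1$.
\end{assumption}

Every causal and invertible ARMA model satisfies this for some $\rho$ and $M$. No
order has to be specified.

\begin{assumption}\label{a2}
The law $G$ is supported on $[-A,A]$, and its variance $v$ is at least $1/\log n$.
\end{assumption}

The law may be discrete or singular. The bound on $v$ serves only to make $h$
estimable. Unit roots and unbounded innovations are not covered by our results.

Below, $C$ and $c$ are positive constants depending only on $(\rho,M,A)$, which may
change from line to line, and $n$ is large. We write $O^*(x)$ for a quantity bounded
by $n^{o(1)}x$, uniformly over the parameters. The $k$th moment of $G$ is
$m_k=m_k(G)$.

Let $q=\lceil L^{5/4}\rceil$. Dropping the terms $j>q$ in \eqref{model} changes each
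$\mu_t$ by at most $Ce^{-cq}$, and the law of $(U,Y)$ by at most $C\sqrt n\,e^{-cq}$
in total variation. Since $|\mu_t|\le C$, all estimators may be clipped to $[-C,C]$,
and the Bayes estimators already lie there. Hence all risks and regrets change by
$o(1)$, uniformly. From now on we therefore assume that $h\in\mathcal H_n$, the set
of real polynomials of degree at most $q$ with
\[
h(0)=1,\qquad (2M)^{-1}\le|h(z)|\le2M\quad\text{for }|z|\le\sqrt\rho .
\]
For $h\in\mathcal H_n$, the $j$th coefficients of $h$ and of $1/h$ are at most
$Ce^{-cj}$ in absolute value.

\subsection{Windows and Hermite statistics}

A \emph{window} is a set of $b=\lceil L^4\rceil$ consecutive times. The observations
in windows separated by gaps of length at least $q$ are i.i.d.\ vectors. Label one
such vector $Y_1,\dots,Y_b$. It involves $N=b+q$ innovations, and its density is
\[
p_\theta(y)=\int\varphi(y-Hu)\,G^{\otimes N}(du),\qquad y\in\mathbb R^b ,
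\]
where $H=(h_{t-i})$ is $b\times N$, and $\varphi$ is the standard normal density in
the relevant dimension. By the formula of Tweedie and Brown (1971), the posterior
mean of the states given the window is $y+\nabla\log p_\theta(y)$.

The monic Hermite polynomials satisfy $\He_k(x+z)=\sum_j\binom kjx^j\He_{k-j}(z)$.
Hence, for $\eps\sim N(0,1)$,
\begin{equation}\label{herm}
E\,\He_k(x+\eps)=x^k,\qquad
E\,\He_k(x+\eps)^2=k!\sum_j\binom kj\frac{x^{2j}}{j!}\le k!\,e^{2|x|\sqrt k}.
\end{equation}
For $0\le a\le C$, the density of $aU+\eps$ is $g_G=\sum_{k\ge0}m_k\psi_k$, where
$\psi_k=a^k\He_k\varphi/k!$. We have $g_G(z)\ge c\,e^{-C|z|}\varphi(z)$, so
completing the square and using \eqref{herm} gives
\begin{equation}\label{scalar}
\int\frac{\psi_k^2}{g_G}\le\frac{a^{2k}}{k!}\,e^{C\sqrt k},\qquad k\ge1 .
\end{equation}

Given $\tilde h\in\mathcal H_n$, let $w$ be the Taylor polynomial of degree $q$ of
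$1/\tilde h$. Put $\omega^2=\sum_jw_j^2\in[1,C]$, and
\[
P_k=\omega^k\,\He_k\Bigl(\omega^{-1}\sum_{j=0}^qw_jY_{b-j}\Bigr).
\]
Let $\zeta_j$ be the coefficients of $w(z)h(z)$. Then $\zeta_0=1$ and
$\sum_{j\ge1}|\zeta_j|\le C(\|h-\tilde h\|_1+e^{-cq})$, where $\|\cdot\|_1$ is the
$\ell_1$ norm of the coefficients. By \eqref{herm},
$E_\theta P_k=E(\sum_j\zeta_jU_{b-j})^k$, and
\begin{equation}\label{Pk}
|E_\theta P_k-m_k|\le C^k\bigl(\|h-\tilde h\|_1+e^{-cq}\bigr),\qquad
E_\theta P_k^2\le C^kk! .
\end{equation}

\section{Retrospective estimation}\label{sec:retro}

Fix $\delta\in(0,1/2)$, and let
\[
K=\lceil(1+\delta)L/\ell\rceil,\qquad R=\sqrt L/\ell .
\]
The following relations are used repeatedly:
\begin{equation}\label{sizes}
C^K=n^{o(1)},\qquad R^K=n^{(1+\delta)/2+o(1)},\qquad
\sum_{k\le K}C^k\sqrt{k!}\,R^{-k}\le K(C\sqrt\ell)^K=n^{o(1)} .
\end{equation}

Let $b_0=\lceil L^3\rceil$. Divide $\{1,\dots,n\}$ into $\lceil n/(b-2b_0)\rceil$
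intervals of length at most $b-2b_0$, called cores. Each core lies in a window
$W\subset\{1,\dots,n\}$ such that all the observation times outside $W$ are at
distance at least $b_0$ from the core. We describe the estimator for one core.

Choose $(1-o(1))n/b$ further windows, separated from each other and from $W$ by gaps
of length $q$. Reserve two samples of $\lfloor n/(bL)\rfloor$ of these windows for a
pilot estimator. There remain $\nu=(1-o(1))n/b$ windows.

\medskip\noindent\emph{The pilot.} In this step each expectation is estimated by the
median of the means of $\lceil L^2\rceil$ groups of equal size. The autocovariances of
the states are $\gamma_j(v,h)=v\sum_ih_ih_{i+j}$. For two independent windows $Y,Y'$,
the statistic $\frac12(Y_1-Y_1')(Y_{1+j}-Y_{1+j}')-1\{j=0\}$ has mean $\gamma_j$. From
the first sample we obtain in this way $\hat\gamma_0,\dots,\hat\gamma_q$. Let
$(v',\tilde h)$ minimize $\max_j|\hat\gamma_j-\gamma_j(v',\tilde h)|$ over
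$[1/L,A^2]\times\mathcal H_n$. With this $\tilde h$, estimate $E_\theta P_k$ from the
second sample by $\hat m_k$. Let $\tilde G$ minimize
$\sum_{k\le K}R^{-k}|\hat m_k-m_k(\tilde G)|$ among the laws satisfying Assumption
\ref{a2}. Write $\tilde\theta=(\tilde h,\tilde G)$, and let $\tilde H$, $\tilde p$ and
$\tilde E$ be the corresponding matrix, density and expectation. The pilot smoother is
\[
\tilde\mu=Y_W+\nabla\log\tilde p(Y_W).
\]

\medskip\noindent\emph{The improvement.} The scores at $\tilde\theta$ for the
coefficients $h_1,\dots,h_q$ and for the moments $m_k$, $k\ge1$, are
\begin{equation}\label{scores}
\begin{split}
\chi_j(y)&=\frac1{\tilde p(y)}\,
\frac{\partial p_\theta(y)}{\partial h_j}\Big|_{\tilde\theta},\\
\phi_k(y)&=\frac1{\tilde p(y)}\sum_i\int\frac1{k!}
\frac{\partial^k}{\partial u_i^k}\varphi(y-\tilde Hu)\Big|_{u_i=0}
\prod_{j\ne i}\tilde G(du_j).
\end{split}
\end{equation}
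They have mean zero under $\tilde p$. Let $e_1,\dots,e_d$ be an orthonormal basis, in
$L^2(\tilde p)$, of
\[
V=\mathrm{span}\{\chi_1,\dots,\chi_q,\phi_1,\dots,\phi_K\}.
\]
Let $\bar e_i$ be the average of $e_i$ over the $\nu$ remaining windows. Then
$\sum_i\bar e_ie_i$ is an orthogonal series estimator of $p_\theta/\tilde p-1$. The
formula for the posterior mean suggests adding its gradient to the pilot:
\begin{equation}\label{est}
\hat\mu^W=\tilde\mu+\sum_{i=1}^d\bar e_i\,\nabla e_i(Y_W).
\end{equation}
The improved estimator $\hat\mu^I$ consists of the core coordinates of the vectors
$\hat\mu^W$, clipped to an interval $[-C,C]$ containing all possible states.

The variance of the correction in \eqref{est} is about
$\nu^{-1}\sum_i\tilde E\|\nabla e_i\|^2$, and there are about $\nu$ cores. The
following bound is therefore the source of the constant in \eqref{main}.

\begin{proposition}\label{prop}
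For every $\tilde h\in\mathcal H_n$ and every $\tilde G$ satisfying Assumption
\ref{a2}, we have $d=q+K$ and
\[
\sum_{i=1}^d\tilde E\|\nabla e_i\|^2\le\frac{K^2}2+CK^{7/4}.
\]
\end{proposition}

\begin{theorem}\label{th:1}
Let $h$ and $G$ range over the classes in Assumptions \ref{a1} and \ref{a2}.
\begin{itemize}
\item[i)] If $\delta=\delta_n\to0$ slowly enough, then
\[
\sup_{h,G}\Reg(\hat\mu^I,\theta)\le
\Bigl(\frac12+o(1)\Bigr)\Bigl(\frac{\log n}{\log\log n}\Bigr)^2 .
\]
\item[ii)] For every $h$, and every estimator $\hat\mu$, which may depend on $h$,
\[
\sup_{G}\Reg(\hat\mu,\theta)\ge
\Bigl(\frac12-o(1)\Bigr)\Bigl(\frac{\log n}{\log\log n}\Bigr)^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
i) This part and Proposition \ref{prop} are proved in the Appendix.

ii) Let $\mathcal R$ be the minimax regret for the given $h$. We show that shrinking
the innovations destroys a definite amount of information about $G$, and that
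$\mathcal R$ bounds the rate at which it is destroyed.

Let $K_0=\lfloor L/\ell\rfloor$, and let $\xi_1,\dots,\xi_{K_0}$ be i.i.d.\ uniform on
$[-1,1]$. Given $\xi$, let $G$ have the density
\begin{equation}\label{prior}
\frac1{2A}\Bigl(1+\frac1{2K_0}\sum_{k=1}^{K_0}\xi_k\,\mathrm{Le}_k(u/A)\Bigr),
\qquad |u|\le A,
\end{equation}
where the $\mathrm{Le}_k$ are the Legendre polynomials, $|\mathrm{Le}_k|\le1$. The
density is at least $1/(4A)$, so the variance is at least $A^2/6$. Let $I(s)$ be the
mutual information between $\xi$ and $Y^s=\sqrt s\,\mu+\eps\in\mathbb R^n$. Fix
$\kappa\in(0,1)$ and put $s_0=L^{-\kappa}$. For $s\in[s_0,1]$, the law of $\sqrt s\,U$
satisfies Assumption \ref{a2}.

Guo, Shamai and Verd\'u (2005) proved that for any random vector $\mu$ with a finite
second moment, the mutual information between $\mu$ and $Y^s$ has derivative
$\frac12E\|\mu-E(\mu\mid Y^s)\|^2$ in $s$. Apply this with and without conditioning on
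$\xi$, and subtract:
\[
2sI'(s)=s\,E\|\mu-E(\mu\mid Y^s)\|^2-s\,E\|\mu-E(\mu\mid Y^s,\xi)\|^2 .
\]
The right side is the Bayes regret for estimating $\sqrt s\,\mu$, so it is at most
$\mathcal R$. Integrating,
\begin{equation}\label{immse}
I(1)-I(s_0)\le\tfrac12\,\kappa\,\ell\,\mathcal R .
\end{equation}

We next bound $I(1)$ from below. The map $\xi\mapsto(m_1,\dots,m_{K_0})$ is affine and
triangular, with diagonal entries
\[
\frac{A^k}{4K_0}\,\frac{2^{k+1}(k!)^2}{(2k+1)!}\ \ge\ \frac{C^{-k}}{K_0}.
\]
So the differential entropy of the vector of moments is at least $-CK_0^2$. Take
$\tilde h=h$ in \eqref{Pk}, and average $P_k$ over $\lfloor n/(b+q)\rfloor$ independent
windows. This estimates $m_k$ with mean squared error at most $L^CC^kk!/n$. Since the
normal law maximizes entropy for a given second moment,
\begin{equation}\label{I1}
I(1)\ge\frac12\sum_{k=1}^{K_0}(L-\log k!)-CK_0^2
=\Bigl(\frac14-o(1)\Bigr)\frac{L^2}{\ell}.
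\end{equation}

Finally, we bound $I(s_0)$ from above by a covering argument, as in Yang and Barron
(1999). The $n\times(n+q)$ matrix taking the innovations to $\mu$ has operator norm at
most $2M$. Hence $Y^{s_0}$ can be generated, by a linear map and additional Gaussian
noise, from $n+q$ independent observations with density $g_G$, where $a=2M\sqrt{s_0}$.
By \eqref{scalar} and Minkowski's inequality,
\[
\Bigl(\int\frac{(g_G-g_{G'})^2}{g_{G'}}\Bigr)^{1/2}
\le\sum_{k\ge1}|m_k(G)-m_k(G')|\,\frac{(Ca)^k}{\sqrt{k!}} .
\]
For each $k$, cut $[-A^k,A^k]$ into as few intervals as possible of length at most
$2^{-k}n^{-1/2}(Ca)^{-k}\sqrt{k!}$. This partitions the laws, according to their
moments, into a finite number $D$ of cells. Within a cell the $\chi^2$ divergence, and
hence the Kullback--Leibler divergence, is at most $1/n$. Comparing with the uniform
mixture over one representative of each cell gives
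\[
I(s_0)\le2+\log D\le2+\frac12\sum_{k\ge1}(L+Ck-k\log k-\kappa k\ell)_+ .
\]
The terms with $k\le L/\ell^2$ contribute $O(L^2/\ell^2)$. In the other terms
$\log k\ge(1-o(1))\ell$. Since $\sum_{k\ge1}(L-kx)_+\le L^2/(2x)$,
\[
I(s_0)\le\Bigl(\frac1{4(1+\kappa)}+o(1)\Bigr)\frac{L^2}\ell .
\]
With \eqref{immse} and \eqref{I1}, this yields
$\mathcal R\ge\bigl(\frac1{2(1+\kappa)}-o(1)\bigr)(L/\ell)^2$. Let $\kappa\to0$.
\end{proof}

In particular, up to the term \eqref{main}, the risk of $\hat\mu^I$ is no larger than
that of the Kalman smoother with the true coefficients, or of any coordinate-wise
improvement of it.

\medskip\noindent\textbf{Remark.} If $h$ is known, take $\tilde h=h$ and omit the
$\chi_j$ from $V$. The proof of part i) then needs no lower bound on the variance: the
only change is that $T_2$ replaces $Q_0,\dots,Q_q$ in Lemma \ref{lem:det}. So, for each
known $h$, \eqref{main} holds with the supremum over all laws on $[-A,A]$.

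\section{Sequential estimation}\label{sec:seq}

A sequential estimator $\hat\mu_t$ is a function of $Y_1,\dots,Y_t$. Its benchmark is
the optimal non-linear filter $\mu^F_t=E_\theta(\mu_t\mid Y_1,\dots,Y_t)$. Although this
benchmark has a larger risk than $\mu^B$, it is harder to approach.

\begin{theorem}\label{th:2}
For every $h$ satisfying Assumption \ref{a1}, and every sequential estimator, which may
depend on $h$,
\[
\sup_G\Bigl(E_\theta\|\hat\mu-\mu\|^2-E_\theta\|\mu^F-\mu\|^2\Bigr)
\ge c\,\frac{(\log n)^2}{\log\log n}
\]
for all large $n$, where $G$ ranges over the class in Assumption \ref{a2}.
\end{theorem}

We use the following logarithmic Sobolev inequality, see Bardet et al.\ (2018). If $g$
is the convolution of $N(0,1)$ with a law on $[-C_0,C_0]$, then for every smooth
positive density $f$,
\[
\int f\log(f/g)\le C_1\int\bigl((\log(f/g))'\bigr)^2f ,
\]
where $C_1$ depends only on $C_0$.

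\begin{proof}[Proof of Theorem \ref{th:2}]
Draw $G$ from the prior \eqref{prior}. Let $g_t$ be the density of $Y_t$ given
$Y_1,\dots,Y_{t-1}$, and let $f_t$ be its density given $\xi$ as well. Both are normal
mixtures with means in $[-C,C]$. By the formula for the posterior mean, the Bayes regret
is
\[
\sum_{t=1}^nE\int\bigl((\log(f_t/g_t))'\bigr)^2f_t
\ \ge\ c\sum_{t=1}^nE\int f_t\log(f_t/g_t).
\]
By the chain rule the last sum is $I(1)$. Now apply \eqref{I1}.
\end{proof}

We do not claim that this lower bound is sharp. It suffices to show that the ratio of
the sequential to the retrospective minimax regret tends to infinity, for every $h$.

\section{Appendix: Proof of Theorem \ref{th:1}, part i)}

\subsection{Posterior correlations}

\begin{lemma}\label{lem:cov}
Let $h\in\mathcal H_n$ and let $G$ be any law on $[-A,A]$. Tilt the law of the
innovations by the weight $\exp\sum_t\lambda_t(y_t\mu_t-\mu_t^2/2)$, where the sum is
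finite, $y_t\in\mathbb R$ and $0\le\lambda_t\le2$. Under the tilted law,
\[
|\Cov(\mu_s,\mu_t)|+|\Cov(\mu_s,\mu_t^2)|\le Ce^{-c\sqrt{|s-t|}} .
\]
\end{lemma}

\begin{proof}
Take two independent copies $U,U'$. Write $U_i=\bar U_i+S_ir_i$ and
$U_i'=\bar U_i-S_ir_i$, where $0\le r_i\le A$ and $S_i=\pm1$. If $r_i=0$, let $S_i$ be an
independent fair sign. Without the tilt, the signs are i.i.d.\ and fair given
$(\bar U,r)$. The product of the two weights is a function of $\bar U$ times
$\exp\{-\sum_t\lambda_t(\sum_ih_{t-i}S_ir_i)^2\}$. So, given $(\bar U,r)$, the law of the
signs is proportional to
\[
\exp\sum_{k<l}a_{kl}S_kS_l,\qquad |a_{kl}|\le Ce^{-c|k-l|}.
\]

Fix $i<j$ and let $x=\lfloor\sqrt{j-i}\rfloor$. Place $x$ cuts between $i$ and $j$, at
spacing $x$. The sum of $|a_{kl}|$ over the pairs that straddle two or more cuts is at
most $Cxe^{-cx}$. Deleting these terms changes the mean of $S_iS_j$ by at most
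$Cxe^{-cx}$.

For each cut, consider the operation that reverses all the signs to its right. These
operations generate a group $\{\pm1\}^x$, which acts freely. Condition on the orbit of
$S$. After the deletion, each term $a_{kl}S_kS_l$ is affected by at most one operation,
and the terms affected by a given operation have total size at most $C$. So the $x$
coordinates of the group element are conditionally independent, with means at most
$\tanh C$ in absolute value. Each operation reverses $S_iS_j$. Therefore
\[
|E(S_iS_j\mid\bar U,r)|\le(\tanh C)^x+Cxe^{-cx}\le Ce^{-c\sqrt{j-i}} .
\]

Now $\Cov(\mu_s,\mu_t)=\frac12E(\mu_s-\mu_s')(\mu_t-\mu_t')
=2\sum_{i,j}h_{s-i}h_{t-j}E(r_ir_jS_iS_j)$, and the bound follows from the decay of
$h$. In $\Cov(\mu_s,\mu_t^2)$ there is an extra factor $\mu_t+\mu_t'$, which is a bounded
function of $\bar U$.
\end{proof}

Take $y=Y$, $\lambda_t=1$ in $W$, and $\lambda_t=\lambda\in[0,1]$ at the other
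observation times. The derivative in $\lambda$ of the tilted mean of $\mu_s$ is
$\sum_{t\notin W}\Cov(\mu_s,Y_t\mu_t-\mu_t^2/2)$. Hence, for $s$ in the core of $W$,
\begin{equation}\label{local}
E_\theta\bigl|\mu^B_s-E_\theta(\mu_s\mid Y_W)\bigr|\le Cn\,e^{-cL^{3/2}} .
\end{equation}

\subsection{Proof of Proposition \ref{prop}}

For $\tau\in[1/2,1]$, replace $\varphi$ by the $N(0,\tau I)$ density in $\tilde p$ and in
\eqref{scores}. Let $J(\tau)$ and $B(\tau)$ be the Gram matrices, under the resulting
density $p$, of the $q+K$ scores and of their gradients.

\begin{lemma}\label{lem:mono}
We have $J'=-B$. Wherever $J$ is invertible, $F=\tr(J^{-1}B)$ satisfies
\[
F=-(\log\det J)',\qquad F'\le CF .
\]
\end{lemma}

\begin{proof}
The density $p$ has Gaussian tails, while the scores, $\nabla\log p$ and their
derivatives grow at most exponentially. This justifies the differentiations and the
integrations by parts below.

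Let $\phi$ be a linear combination of the scores with constant coefficients. Both $p$ and
$\phi p$ solve the heat equation $\partial_\tau=\frac12\Delta$. Hence
$\partial_\tau\phi=\mathcal A\phi$, where
$\mathcal A=\frac12\Delta+\langle\nabla\log p,\nabla\rangle$. Integration by parts gives
$\frac d{d\tau}\int gp=\int(\partial_\tau g-\mathcal Ag)p$ for the functions $g$ used
next. With $\Sigma=\nabla^2\log p$, differentiation gives
\begin{align*}
(\partial_\tau-\mathcal A)\phi^2&=-\|\nabla\phi\|^2,\\
(\partial_\tau-\mathcal A)\|\nabla\phi\|^2
&=-\|\nabla^2\phi\|_{HS}^2+2\langle\nabla\phi,\Sigma\nabla\phi\rangle .
\end{align*}
The first identity gives $J'=-B$, and hence the formula for $F$.

Let $\mathcal L=\Delta+\langle\nabla\log p,\nabla\rangle$. Since
$\nabla\mathcal L\phi=\mathcal L\nabla\phi+\Sigma\nabla\phi$, we have Bochner's formula
\[
\int(\mathcal L\phi)^2p
=\int\bigl(\|\nabla^2\phi\|_{HS}^2-\langle\nabla\phi,\Sigma\nabla\phi\rangle\bigr)p .
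\]
By Lemma \ref{lem:cov} with $\lambda_t=1/\tau$, the posterior covariance matrix of the
states has bounded absolute row sums. So
$\Sigma=\tau^{-2}\Cov(\mu\mid y)-\tau^{-1}I\preceq CI$ for every $y$. The second identity
now gives
\begin{equation}\label{Bprime}
\frac d{d\tau}\int\|\nabla\phi\|^2p\le-\int(\mathcal L\phi)^2p+C\int\|\nabla\phi\|^2p .
\end{equation}

A constant change of basis does not affect $F$. We may thus assume that the basis
$e_1,\dots,e_d$ is orthonormal at the value of $\tau$ under consideration. There,
$F'=\tr B^2+\tr B'$ and $B_{ij}=-\int e_j(\mathcal Le_i)p$. By Bessel's inequality,
$\tr B^2\le\sum_i\int(\mathcal Le_i)^2p$. Adding \eqref{Bprime} over the basis gives
$F'\le C\,\tr B=CF$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $\sigma^2=\sum_j\tilde h_j^2$ and $D_K=\sum_{k\le K}\log(\sigma^{2k}/k!)$. Then, for
$\tau\in[1/2,1]$,
\[
\log\det J(\tau)\le D_K+\frac{K(K+1)}2\log\frac1\tau+CK^{3/2},\qquad
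\log\det J(1)\ge D_K-CK^{3/2}.
\]
\end{lemma}

\begin{proof}
Note that $(q+K)\ell=o(K^{3/2})$, so a factor $L^C$ for each score is harmless.

\emph{Upper bound.} The functional $(f,g)\mapsto\int f^2/g$ is jointly convex. So, to
bound the norm of the $i$th term of $\phi_k$, we may hold the innovations $u_j$, $j\ne i$,
fixed. The directions orthogonal to the $i$th column of $\tilde H$ then integrate out.
What remains is the integral in \eqref{scalar}, with $a\le\sigma/\sqrt\tau$. Thus
\[
\int\phi_k^2\,p\le N^2\,\frac{(\sigma^2/\tau)^k}{k!}\,e^{C\sqrt k}.
\]
The score $\chi_j$ is the conditional mean of $\tau^{-1}\sum_t(Y_t-\mu_t)U_{t-j}$ given the
window, so $\int\chi_j^2p\le2bA^2$. Apply Hadamard's inequality.

\emph{Lower bound.} If $T$ is a polynomial in the window, then $E_\theta T$ is a polynomial
in the coefficients of $h$ and the moments of $G$. By \eqref{scores}, its partial
derivatives at $\tilde\theta$ are $\tilde E(T\chi_j)$ and $\tilde E(T\phi_k)$. Given $q+K$
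such statistics, let $\Gamma$ be the Jacobian matrix of their means. The Cauchy--Schwarz
inequality for Gram determinants, followed by Hadamard's inequality, gives
\begin{equation}\label{gram}
(\det\Gamma)^2\le\det J(1)\prod_T\tilde ET^2 .
\end{equation}
We use the statistics
\begin{align*}
Q_j&=(Y_1-\tilde EY_1)(Y_{1+j}-\tilde EY_1),&&j=0,\dots,q,\\
T_k&=\He_k\Bigl(\sigma^{-1}\sum_{j=0}^q\tilde h_jY_{1+j}\Bigr),&&k=1,3,4,\dots,K .
\end{align*}
We have $\tilde EQ_j^2\le C$, and $\tilde ET_k^2\le k!\,e^{C\sqrt k}$ by \eqref{herm}.

Replace the coordinate $m_2$ by $v=m_2-m_1^2$, a change with unit Jacobian. Order the
coordinates as $(v,h),m_1,m_3,\dots,m_K$. At $\tilde\theta$, the differential of
$E_\theta Q_j$ is that of $\gamma_j(v,h)$. The mean of $T_k$ involves no moment of order
above $k$. So $\Gamma$ is block triangular.

Consider its first block. The $\gamma_j$ are the Fourier coefficients of $f=v|h|^2$ on the
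unit circle. A perturbation $(\dot v,\dot h)$ gives
$\dot f/f=\dot v/v+2\,\mathrm{Re}(\dot h/h)$. The function $\dot h/h$ is analytic on the
closed disc and vanishes at $0$. Hence, in $L^2$ of the uniform law on the circle,
\[
\|\dot f/f\|^2=(\dot v/v)^2+2\|\dot h/h\|^2 .
\]
Since $f\ge c/L$, we conclude that
\begin{equation}\label{sing}
\text{all singular values of }\
\frac{\partial(\gamma_0,\dots,\gamma_q)}{\partial(v,h_1,\dots,h_q)}
\ \text{ are at least } c/L .
\end{equation}

Next, let $\varrho_j=\sigma^{-2}\sum_i\tilde h_i\tilde h_{i+j}$, $|j|\le q$. For
$h=\tilde h$, \eqref{herm} gives $E_\theta T_k=E(\sigma\sum_j\varrho_jU_{1+j})^k$. The
corresponding diagonal entry of $\Gamma$ is therefore $\sigma^k\sum_j\varrho_j^k$. The
$\varrho_j$ are the Fourier coefficients of $|\tilde h|^2/\sigma^2$, a probability density
on the circle that is bounded below by $c$. The sum $\sum_j\varrho_j^k$ is a value of its
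$k$-fold convolution, so it is at least $c$ as well. Altogether,
\[
|\det\Gamma|\ge(c/L)^{q+1}\prod_{k\le K,\ k\ne2}c\,\sigma^k ,
\]
and \eqref{gram} completes the proof.
\end{proof}

By Lemma \ref{lem:det}, $J(1)$ is invertible, so $d=q+K$. By Lemma \ref{lem:mono},
$J(\tau)\succeq J(1)$ for $\tau\le1$. Let $x=K^{-1/4}$. The inequality $F'\le CF$ gives
$F(1)\le e^{Cx}F(\tau)$ for $\tau\in[1-x,1]$. Averaging over $\tau$,
\begin{align*}
F(1)&\le\frac{e^{Cx}}x\log\frac{\det J(1-x)}{\det J(1)}\\
&\le\frac{e^{Cx}}x\Bigl(\frac{K(K+1)}2\log\frac1{1-x}+CK^{3/2}\Bigr)
\le\frac{K^2}2+CK^{7/4}.
\end{align*}
Since $F(1)=\sum_i\tilde E\|\nabla e_i\|^2$, Proposition \ref{prop} follows.

\subsection{Linearization at the pilot}

From here on $\tau=1$. For coefficient sequences $\alpha,\beta$ put
\[
\|(\alpha,\beta)\|_*=\sum_{j=1}^q|\alpha_j|+\sum_{k\ge1}|\beta_k|R^{-k}.
\]
Let $\eta$ be this norm for $\alpha_j=h_j-\tilde h_j$ and $\beta_k=m_k(G)-m_k(\tilde G)$.

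\begin{lemma}\label{lem:pilot}
With probability at least $1-e^{-cL^2}$, $\eta=O^*(n^{-1/2})$.
\end{lemma}

\begin{proof}
By the inequalities of Chebyshev and Hoeffding, with the stated probability each median of
means has error at most $L^Cn^{-1/2}$ times the standard deviation of its statistic. Then
$f=v|h|^2$ and $\tilde f=v'|\tilde h|^2$ differ by at most $L^Cn^{-1/2}$ on the circle. Both
are at least $c/L$, so the same bound holds for their logarithms. The functions $\log h$ and
$\log\tilde h$ are analytic and vanish at $0$, so in $L^2$ of the circle
\[
\|\log f-\log\tilde f\|^2=(\log v-\log v')^2+2\|\log h-\log\tilde h\|^2 .
\]
As $|h-\tilde h|\le2M|\log h-\log\tilde h|$, Parseval's identity gives
$\|h-\tilde h\|_1\le L^Cn^{-1/2}$.

By \eqref{Pk}, $|\hat m_k-m_k(G)|\le L^CC^k\sqrt{k!/n}$ for $k\le K$. By \eqref{sizes} and
the definition of $\tilde G$, $\sum_{k\le K}|\beta_k|R^{-k}=O^*(n^{-1/2})$. Finally,
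$|\beta_k|\le2A^k$, so
\begin{equation}\label{tail}
\sum_{k>K}|\beta_k|R^{-k}=O^*(n^{-(1+\delta)/2}).
\end{equation}
This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cond}
If $e=\sum_j\alpha_j\chi_j+\sum_{k\le K}\beta_k\phi_k$ and $\tilde Ee^2=1$, then
$\|(\alpha,\beta)\|_*=O^*(1)$.
\end{lemma}

\begin{proof}
We have $|\tilde E(Q_je)|\le C$, so \eqref{sing} gives $\sum|\alpha_j|\le L^C$. Hence
$\sum\beta_k\phi_k$ has norm at most $L^C$ in $L^2(\tilde p)$. Test it against $P_l$,
$l\le K$. For $k>l$ we have $\tilde E(P_l\phi_k)=0$. For $k\le l$,
\[
\tilde E(P_l\phi_k)=\binom lk\sum_j\zeta_j^k\,
\tilde E\Bigl(\sum_{i\ne j}\zeta_iU_{b-i}\Bigr)^{l-k}
=1\{k=l\}+O(C^Ke^{-cq}),
\]
because here $h=\tilde h$. By \eqref{Pk} and the Cauchy--Schwarz inequality,
\[
|\beta_l|\le L^CC^l\sqrt{l!}+C^Ke^{-cq}R^K\sum_k|\beta_k|R^{-k}.
\]
Multiply by $R^{-l}$, sum over $l$, and use \eqref{sizes} and $C^Ke^{-cq}R^K\to0$.
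\end{proof}

Let $\mathcal T=\{y\in\mathbb R^b:\|y\|_\infty\le10\sqrt L\}$.

\begin{lemma}\label{lem:exp}
\begin{itemize}
\item[i)] On $\mathcal T$, $|\chi_j|+\|\nabla\chi_j\|=O^*(1)$ and
$|\phi_k|+\|\nabla\phi_k\|=O^*(R^{-k})$, uniformly in $k\ge1$. On all of $\mathbb R^b$,
these quantities are at most $L^Ce^{C\|y\|_\infty}$.
\item[ii)] Suppose $\eta=O^*(n^{-1/2})$, and let $\alpha,\beta$ be as in the definition of
$\eta$. Put $\phi=\sum_j\alpha_j\chi_j+\sum_{k\le K}\beta_k\phi_k\in V$. Then
$p_\theta/\tilde p=1+\phi+\Xi$, where on $\mathcal T$
\[
|\phi|+\|\nabla\phi\|=O^*(n^{-1/2}),\qquad
|\Xi|+\|\nabla\Xi\|=O^*(n^{-(1+\delta)/2}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $H$ correspond to any convex combination of $h$ and $\tilde h$. Its rows and columns have
bounded $\ell_1$ norms. Let $u\in[-A,A]^N$, and let $u^*$ be obtained by replacing at most two
coordinates of $u$ by complex numbers of modulus at most $r$, where $r\ge1$. Expanding the
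exponent,
\begin{equation}\label{complex}
|\varphi(y-Hu^*)|\le e^{Cr(r+\|y\|_\infty)}\,\varphi(y-Hu).
\end{equation}
For $r=R$ and $y\in\mathcal T$, the factor is at most $e^{CL/\ell}=n^{o(1)}$. A bounded number
of derivatives in $y$ or in the coefficients of the filter contributes only a further factor
$(L+r+\|y\|_\infty)^C$. Also, $\|\nabla\log\tilde p\|\le L^C(1+\|y\|_\infty)$.

i) Bound the $k$th Taylor coefficient in \eqref{scores} by Cauchy's estimate on the circle
$|u_i|=r$. Apply \eqref{complex}, and integrate over $u\sim\tilde G^{\otimes N}$. This produces
the factor $\tilde p$, which cancels the denominator. The choices $r=R$ and $r=1$ give the two
bounds for $\phi_k$. The bounds for $\chi_j$ involve only the polynomial factor.

ii) Let $p_x$, $0\le x\le1$, be the window density for the filter $\tilde h+x(h-\tilde h)$ and
the law $\tilde G+x(G-\tilde G)$. The first and second derivatives of $p_x$ in $x$ are sums of
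at most $(N+1)^2$ terms. Each term results from one, respectively two, operations of the
following kinds.
\begin{itemize}
\item The kernel is differentiated in the direction $\alpha$. On $\mathcal T$ this contributes
a factor at most $L^C\eta$.
\item The law of one coordinate is replaced by $G-\tilde G$, no coordinate being used twice.
For an entire function $g$, Cauchy's estimate gives
$|\int g\,d(G-\tilde G)|\le\eta\max_{|u|=R}|g(u)|$.
\end{itemize}
Apply \eqref{complex} with $r=R$ and integrate over $u$. On $\mathcal T$ we obtain
\[
|\partial_x^jp_x|+\|\nabla\partial_x^jp_x\|=O^*(\eta^j)\,p_x,\qquad j=1,2 .
\]
The case $j=1$ shows that $p_x\le2\tilde p$. The derivative at $x=0$ equals
$(\sum_j\alpha_j\chi_j+\sum_{k\ge1}\beta_k\phi_k)\tilde p$. Taylor's formula in $x$, part i)
and \eqref{tail} now give the assertion.
\end{proof}

\subsection{The regret}

The clipped estimator is bounded, so the exceptional events of Lemma \ref{lem:pilot}
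contribute $o(1)$ to the regret. Fix a core, and condition on a pilot with
$\eta=O^*(n^{-1/2})$.

By Lemmas \ref{lem:cond} and \ref{lem:exp}, $|e_i|+\|\nabla e_i\|=O^*(1)$ on $\mathcal T$. By
the same lemmas and \eqref{sizes}, $|e_i|$, $\|\nabla e_i\|$ and $|\phi|$ are everywhere at most
$ne^{C\|y\|_\infty}$. Under both $\theta$ and $\tilde\theta$,
\[
E\bigl[e^{C\|Y_W\|_\infty};\,Y_W\notin\mathcal T\bigr]\le n^{-20}.
\]
So the complement of $\mathcal T$ contributes $O(n^{-10})$ to each expectation below.

Write $\mu^W=E_\theta(\mu_W\mid Y_W)$ and $a_i=E_\theta e_i$. The averages $\bar e_i$ have means
$a_i$ and are independent of $Y_W$. Therefore
\begin{equation}\label{bv}
\begin{split}
E_\theta\|\hat\mu^W-\mu^W\|^2
&=E_\theta\Bigl\|\sum_ia_i\nabla e_i-\nabla\log\frac{p_\theta}{\tilde p}\Bigr\|^2\\
&\quad+\frac1\nu\sum_{i,j}\Cov_\theta(e_i,e_j)\,E_\theta\langle\nabla e_i,\nabla e_j\rangle .
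\end{split}
\end{equation}

Since $\tilde Ee_i=0$, Lemma \ref{lem:exp} gives $a_i=\tilde E(e_i\phi)+O^*(n^{-(1+\delta)/2})$.
As $\phi\in V$, we have $\phi=\sum_i\tilde E(e_i\phi)e_i$. Hence, on $\mathcal T$, each of
\[
\sum_ia_i\nabla e_i\qquad\text{and}\qquad
\nabla\log\frac{p_\theta}{\tilde p}=\frac{\nabla\phi+\nabla\Xi}{1+\phi+\Xi}
\]
equals $\nabla\phi+O^*(n^{-(1+\delta)/2})$. The first term in \eqref{bv} is thus
$O^*(n^{-1-\delta})$.

On $\mathcal T$ we also have $p_\theta/\tilde p=1+O^*(n^{-1/2})$. Consequently,
\begin{align*}
\Cov_\theta(e_i,e_j)&=1\{i=j\}+O^*(n^{-1/2}),\\
E_\theta\langle\nabla e_i,\nabla e_j\rangle
&=\tilde E\langle\nabla e_i,\nabla e_j\rangle+O^*(n^{-1/2}).
\end{align*}
By Proposition \ref{prop}, the second term in \eqref{bv} is at most
$\nu^{-1}(K^2/2+CK^{7/4})$.

Clipping, and restricting to the core, do not increase the distance to $\mu^W$. By
\eqref{local} and boundedness, replacing $\mu^W$ by $\mu^B$ on all the cores changes the total
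by $o(1)$. There are $(1+o(1))n/b=(1+o(1))\nu$ cores. Hence, uniformly in $\theta$,
\[
\Reg(\hat\mu^I,\theta)\le(1+o(1))\frac{K^2}2+O^*(n^{-\delta})+o(1)
=\Bigl(\frac{(1+\delta)^2}2+o(1)\Bigr)\Bigl(\frac L\ell\Bigr)^2 .
\]
This holds for every fixed $\delta\in(0,1/2)$. Letting $\delta_n\to0$ slowly enough proves
part i) of Theorem \ref{th:1}. \qed

\section*{References}
\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.3em}}
\item Bardet, J.-B., Gozlan, N., Malrieu, F. and Zitt, P.-A. (2018). Functional inequalities
for Gaussian convolutions of compactly supported measures: explicit bounds and dimension
dependence. {\it Bernoulli} {\bf 24}, 333--353.
\item Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993). {\it Efficient and
Adaptive Estimation for Semiparametric Models.} Johns Hopkins University Press.
\item Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary
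value problems. {\it Ann. Math. Stat.} {\bf 42}, 855--903.
\item Chen, J. and Wu, Y. (2026). Sharp regret--Hellinger bounds for Gaussian empirical Bayes
via polynomial approximation. arXiv:2605.02070.
\item Gang, B., Mukherjee, G. and Sun, W. (2020). Large-scale shrinkage estimation under
Markovian dependence. arXiv preprint.
\item Ginibre, J. (1970). General formulation of Griffiths' inequalities. {\it Comm. Math.
Phys.} {\bf 16}, 310--328.
\item Greenshtein, E., Mansura, A. and Ritov, Y. (2014). Empirical Bayes improvement of Kalman
filter type of estimators. arXiv preprint.
\item Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square
error in Gaussian channels. {\it IEEE Trans. Inform. Theory} {\bf 51}, 1261--1282.
\item Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model.
arXiv:2607.03596.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation
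of normal means. {\it Ann. Stat.} {\bf 37}, 1647--1684.
\item Kitagawa, G. (1987). Non-Gaussian state-space modeling of nonstationary time series.
{\it JASA} {\bf 82}, 1032--1041.
\item Klartag, B. and Putterman, E. (2023). Spectral monotonicity under Gaussian convolution.
{\it Ann. Fac. Sci. Toulouse Math.} {\bf 32}, 939--967.
\item Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound
decision problems. arXiv:2109.03943.
\item Poon, C.-C. (1996). Unique continuation for parabolic equations. {\it Comm. Partial
Differential Equations} {\bf 21}, 521--539.
\item Robbins, H. (1956). An empirical Bayes approach to statistics. {\it Proc. Third Berkeley
Symp.} {\bf 1}, 157--163.
\item Ruelle, D. (1968). Statistical mechanics of a one-dimensional lattice gas. {\it Comm.
Math. Phys.} {\bf 9}, 267--278.
\item Sivaramakrishnan, K. and Weissman, T. (2008). Universal denoising of discrete-time
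continuous-amplitude signals. {\it IEEE Trans. Inform. Theory} {\bf 54}, 5632--5660.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method
of moments. {\it Ann. Stat.} {\bf 48}, 1981--2007.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of
convergence. {\it Ann. Stat.} {\bf 27}, 1564--1599.
\end{list}

\end{document}
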